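# A short proof of global convergence for a line search trust-region algorithm with nonmonotone adaptive radius

Claude

*Autonomous unpublished manuscript*

**Abstract** Amini, Shiker and Kimiaei (2016) proposed a trust-region algorithm for nonlinear equations that combines a nonmonotone line search with an adaptive radius. Their main theorem states that the residuals tend to zero if the initial level set is bounded and the Jacobian is uniformly nonsingular on a compact convex set containing it. We give a short, self-contained proof of this theorem for continuously differentiable systems. It rests on one decrease estimate, and needs neither an induction through the memory of the line search nor a lower bound on the steplength factors. If nonsingularity is weakened to the gradient inequality by which those authors express it, the same proof shows that every positive tolerance is reached, while an example shows that the whole sequence of residuals need not tend to zero. We also show that their quadratic convergence theorem fails as stated, and prove it for exact subproblem solutions and a sufficiently large radius parameter.

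**Keywords** Nonlinear equations · Trust-region · Adaptive radius · Nonmonotone line search · Global convergence

**Mathematics Subject Classification** 90C30 · 65H10 · 65K05

## 1 Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable, with Jacobian $J(x)$. We are concerned with the system

$$F(x)=0,\qquad x\in\mathbf R^n, \tag{1}$$

whose solutions are the zeros of the merit function

$$f(x):=\tfrac12\|F(x)\|^2,\qquad g(x):=\nabla f(x)=J(x)^TF(x). \tag{2}$$

Norms are Euclidean, and $F_k,J_k,f_k,g_k$ denote values at the iterate $x_k$. A trust-region method obtains a trial step $d_k$ from the subproblem

$$\min\ m_k(x_k+d):=\tfrac12\|F_k+J_kd\|^2\quad\text{s.t.}\quad \|d\|\le\Delta_k, \tag{3}$$

and judges it by the ratio

$$r_k:=\frac{f_k-f(x_k+d_k)}{p_k},\qquad p_k:=m_k(x_k)-m_k(x_k+d_k). \tag{4}$$

When the ratio is poor, one can search along $d_k$ instead of solving (3) again (Nocedal and Yuan 1998). The nonmonotone search of Grippo et al. (1986) accepts a steplength $\alpha_k$ if

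$$f(x_k+\alpha_kd_k)\le f_{l(k)}+\gamma\alpha_kg_k^Td_k, \tag{5}$$

where $0<\gamma<1$ and, for a fixed integer $N\ge0$,

$$f_{l(k)}:=\max_{0\le j\le n(k)}f_{k-j},\qquad n(0)=0,\quad 0\le n(k)\le\min\{n(k-1)+1,N\}. \tag{6}$$

Zhang and Wang (2003) and Fan and Pan (2010) tied the radius to the current residual. Amini et al. (2016) tied it to the largest recent residual and combined this choice with (5). Their main result, Theorem 1 of that paper, is that $\|F_k\|\to0$.

The original proof, which is the only one we know, passes through six lemmas. One of them shows that $\|F_k\|$ has the same limit as the largest recent residual, and its argument is largely referred to two other papers. Another bounds the steplength from below. Both assume $\|d_k\|\le\kappa\|g_k\|$, a condition that the theorem does not list. The estimates also carry a constant that depends on the preceding steplength and is not shown to stay away from zero.

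The usual way to identify the two limits is the backward induction of Grippo et al. (1986) through the last $N+1$ iterates. It is still used in recent work; see Qian et al. (2025, Proposition 1) and Liu et al. (2026, Lemma 3.7). The simplified analysis of Grapiglia and Sachs (2019, Corollary 3.2) quotes its conclusion. Dai (2002) avoided the induction for pure line search methods by showing that the gradient norm grows by at most a constant factor in one iteration. He assumes a Lipschitz gradient and directions satisfying $g_k^Td_k\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$. For the present algorithm the gradient is only continuous, and the first inequality is not available in advance, because the radius may be small.

In this paper we prove the theorem from a single estimate: whenever the gradient is not small, $f_{k+1}$ lies a fixed amount below $f_{l(k)}$. Two observations give this estimate. First, one inequality implies both acceptance tests of the algorithm. Second, after an unsuccessful iteration the radius is at least a fixed fraction of the distance just travelled, so one preceding iteration is all that has to be examined.

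The other ideas are borrowed. That short steps are successful is a classical trust-region principle (Conn et al. 2000). Looking at the iterations just before the maxima in (6) goes back to Grippo et al. (1986); see also La Cruz et al. (2006). Our last step, which passes from such an iteration to the next one, follows the idea of Dai (2002).

Section 2 states the algorithm. Section 3 proves global convergence and then treats the local rate. Section 4 gives two examples that show the limits of these results, and Sect. 5 concludes.

## 2 Motivation and algorithmic structure

Fix constants $0<\mu_1<\mu_2<1$, $0<\eta_1<1\le\eta_2$ and $0<\sigma_1<\sigma_2<1$. Let $NF_{l(k)}:=\sqrt{2f_{l(k)}}$ be the largest recent residual. The radius of Amini et al. (2016) is

$$\Delta_{k+1}:=\begin{cases}\eta_1\alpha_k\Delta_k&\text{if } r_k<\mu_1,\\ NF_{l(k+1)}&\text{if }\mu_1\le r_k<\mu_2,\\ \eta_2NF_{l(k+1)}&\text{if } r_k\ge\mu_2.\end{cases} \tag{7}$$

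As in their Remark 1, the subproblem may be solved inexactly, provided that $\|d_k\|\le\Delta_k$ and

$$p_k\ge\beta\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{\|J_k^TJ_k\|}\Big\} \tag{8}$$

for a constant $\beta\in(0,1)$. An exact solution satisfies (8) with $\beta=1/2$. Indeed, if $t$ is the minimum in (8), the feasible step $-tg_k/\|g_k\|$ lowers the model by at least $t\|g_k\|/2$. Expanding the model also gives

$$-g_k^Td_k=p_k+\tfrac12\|J_kd_k\|^2\ge p_k. \tag{9}$$

> **Algorithm 1 (LSTR).** Given $x_0$, set $\Delta_0:=\|F_0\|$. For $k=0,1,2,\dots$:
>
> 1. If $g_k=0$, stop.
> 2. Compute $d_k$ satisfying $\|d_k\|\le\Delta_k$ and (8). Compute $r_k$ and set $\alpha_k:=1$.
> 3. If $r_k<\mu_1$, multiply $\alpha_k$ by a factor in $[\sigma_1,\sigma_2]$ for as long as (5) fails.
> 4. Set $x_{k+1}:=x_k+\alpha_kd_k$, choose $n(k+1)$ as in (6), and compute $\Delta_{k+1}$ by (7).

The original algorithm stops once $\|F_k\|$ is below a positive tolerance. We omit this test so that the limit of the residuals can be discussed. The successful and the unsuccessful iterations form the sets

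$$\mathcal I_1:=\{k\mid r_k\ge\mu_1\},\qquad \mathcal I_2:=\{k\mid r_k<\mu_1\}.$$

## 3 Convergence theory

We use the following assumptions.

**(H1)** The level set $L(x_0):=\{x\mid f(x)\le f(x_0)\}$ is bounded, and $\Omega$ is a compact convex set containing it.

**(H2)** There is $M_1>0$ such that $\|J(x)\|\le M_1$ on $\Omega$.

**(H3)** $J$ is uniformly nonsingular on $\Omega$: there is $M_0>0$ such that $\|J(x)v\|\ge M_0\|v\|$ for all $x\in\Omega$ and $v\in\mathbf R^n$.

A square matrix and its transpose have the same singular values, so (H3) implies

**(H3′)** There is $M_0>0$ such that $M_0\|F(x)\|\le\|g(x)\|$ on $\Omega$.

Amini et al. (2016) state their third assumption in words as uniform nonsingularity, and in symbols as (H3′). The two conditions are not equivalent, and Theorem 1 treats both. We begin with the routine properties of the iteration.

**Lemma 1** *Algorithm 1 is well defined, its iterates lie in $L(x_0)$, and $\{f_{l(k)}\}$ is nonincreasing. At every iteration, $0<\Delta_k\le\bar\Delta:=\eta_2\|F_0\|$ and*

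$$f_{k+1}\le f_{l(k)}-\nu\alpha_kp_k,\qquad \nu:=\min\{\mu_1,\gamma\}. \tag{10}$$

*Proof* We argue by induction on $k$. Let $g_k\ne0$ and $0<\Delta_k\le\bar\Delta$. By (8) and (9), $g_k^Td_k\le-p_k<0$. Since $f_k\le f_{l(k)}$ and $\gamma<1$, condition (5) holds for all small steplengths, so Step 3 ends. Inequality (10) follows from (4) if $k\in\mathcal I_1$, and from (5) and (9) if $k\in\mathcal I_2$. As $n(k+1)\le n(k)+1$,

$$f_{k+1}\le f_{l(k+1)}\le\max\{f_{l(k)},f_{k+1}\}=f_{l(k)}\le f_0 .$$

By (7), either $0<\Delta_{k+1}<\Delta_k$ or $\|F_{k+1}\|\le\Delta_{k+1}\le\bar\Delta$. Thus the new radius is positive unless the algorithm stops. □

The next lemma is the decrease estimate announced in Sect. 1.

**Lemma 2** *Suppose that (H1) and (H2) hold. For every $\varepsilon>0$ there is $\delta>0$ such that*

$$f_{k+1}\le f_{l(k)}-\delta\qquad\text{whenever }\|g_k\|\ge2\varepsilon .$$

*Proof* Put $c:=\beta\varepsilon\min\{1,\varepsilon/(M_1^2\bar\Delta)\}$, so that $0<c\le\varepsilon$. From (8), (9) and $\Delta_j\le\bar\Delta$ we get

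$$-g_j^Td_j\ge p_j\ge c\Delta_j\ge c\|d_j\|\qquad\text{whenever }\|g_j\|\ge\varepsilon. \tag{11}$$

Let $\theta:=\max\{\mu_1,\gamma\}$. Since $g$ is continuous on $\mathbf R^n$ and $L(x_0)$ is compact, there is $\tau>0$ such that

$$\|g(y)-g(x)\|\le(1-\theta)c\qquad\text{whenever }x\in L(x_0)\text{ and }\|y-x\|\le\tau. \tag{12}$$

We first show that

$$\|x_{j+1}-x_j\|>\sigma_1\tau\qquad\text{whenever }j\in\mathcal I_2\text{ and }\|g_j\|\ge\varepsilon. \tag{13}$$

Let $\|g_j\|\ge\varepsilon$, $\alpha>0$ and $\alpha\|d_j\|\le\tau$. The mean value theorem, (12) and (11) give

$$f(x_j+\alpha d_j)-f_j\le\alpha g_j^Td_j+(1-\theta)c\,\alpha\|d_j\|\le\theta\alpha g_j^Td_j .$$

Hence $\alpha$ passes the test (5), and if $\alpha=1$ then $r_j\ge\theta\ge\mu_1$ by (9). So for $j\in\mathcal I_2$, the step $d_j$ and every step rejected by (5) are longer than $\tau$. The step taken is either $d_j$ or at least $\sigma_1$ times a rejected one, which proves (13).

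Now let $\|g_k\|\ge2\varepsilon$. We claim that $\alpha_k\Delta_k\ge\rho:=\min\{2\varepsilon/M_1,\ \eta_1\sigma_1\tau\}$. If $k\in\mathcal I_2$, this follows from (13). If $k\in\mathcal I_1$, then $\alpha_k=1$ and there are two cases.

*Case 1* $k=0$ or $k-1\in\mathcal I_1$. Then $\Delta_k\ge\|F_k\|\ge\|g_k\|/M_1\ge\rho$.

*Case 2* $k-1\in\mathcal I_2$. If $\|g_{k-1}\|\ge\varepsilon$, then $\|x_k-x_{k-1}\|>\sigma_1\tau$ by (13). Otherwise $\|g_k-g_{k-1}\|>\varepsilon\ge c$, and $\|x_k-x_{k-1}\|>\tau$ by (12). Either way,

$$\Delta_k=\eta_1\alpha_{k-1}\Delta_{k-1}\ge\eta_1\|x_k-x_{k-1}\|\ge\rho .$$

The claim is proved. By (10) and (11), the lemma holds with $\delta:=\nu c\rho$. □

**Theorem 1** *Suppose that (H1)–(H3) hold. Then Algorithm 1 either stops at a stationary point of $f$, which solves (1), or generates an infinite sequence with*

$$\lim_{k\to\infty}\|F_k\|=0. \tag{14}$$

*If (H3) is weakened to (H3′), the same is true with $\liminf$ in place of $\lim$. In that case (14) still holds provided that $\|d_k\|\le\kappa\|g_k\|$ for some constant $\kappa$ and all $k$.*

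*Proof* If the algorithm stops, then $g_k=0$, and $F_k=0$ by (H3′). Suppose that it does not stop. By Lemma 1, $f_{l(k)}$ decreases to a limit $f_*\ge0$. Among any $N+1$ consecutive values of $\{f_k\}$ one is at least $f_*$, so the set

$$K:=\{k\mid f_{k+1}\ge f_*\}$$

is infinite. If $k\in K$ and $\|g_k\|\ge2\varepsilon$, Lemma 2 gives $f_{l(k)}\ge f_*+\delta$, which is possible for only finitely many $k$. Hence $g_k\to0$ along $K$, and by (H3′) also $F_k\to0$ along $K$. This proves the assertion about $\liminf$.

Since $p_k>0$, we have $\|F_k+J_kd_k\|\le\|F_k\|$. Under (H3), therefore,

$$M_0\|d_k\|\le\|J_kd_k\|\le2\|F_k\|, \tag{15}$$

and $d_k\to0$ along $K$. The same is immediate if $\|d_k\|\le\kappa\|g_k\|$. By (H2) and the convexity of $\Omega$,

$$\|F_{k+1}\|\le\|F_k\|+M_1\|d_k\|\to0\qquad\text{along }K .$$

The definition of $K$ now forces $f_*=0$, and so $f_k\le f_{l(k)}\to0$. □

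This completes the proof of the main theorem. In particular, (H1), (H2) and (H3′) are enough for the original stopping test to be met after finitely many iterations, whatever the positive tolerance.

*Remark 1* For $k\in\mathcal I_2$, the proof uses only that $\eta_1\|x_{k+1}-x_k\|\le\Delta_{k+1}<\Delta_k$. It therefore also covers the update $\Delta_{k+1}=\eta_1\alpha_k\|d_k\|$ used in the experiments of Amini et al. (2016).

We turn to the local rate, for which one more assumption is needed.

**(H4)** There is $c_0>0$ such that $\|F(x)-F(y)-J(y)(x-y)\|\le c_0\|x-y\|^2$ for all $x,y$ near the solution $x_*$.

In Amini et al. (2016) the Jacobian term is printed with a plus sign. This is a misprint, since the condition is said there to follow from Lipschitz continuity of $J$. Their Theorem 2 asserts that, under (H1)–(H4), a sequence converging to $x_*$ eventually takes full steps and converges quadratically. The first assertion is true. The second is false without a further condition (Example 2), and we prove it when $\eta_2$ is large enough.

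**Theorem 2** *Suppose that (H1)–(H3) hold and that Algorithm 1 generates an infinite sequence converging to $x_*$. Then $x_{k+1}=x_k+d_k$ for all large $k$. If, in addition, (H4) holds, each $d_k$ solves (3) exactly, and $\eta_2>\|J(x_*)^{-1}\|$, then the convergence is Q-quadratic.*

*Proof* By Theorem 1 and (15), $F(x_*)=0$ and $d_k\to0$. We have $\Delta_k\ge\|d_k\|$ and $\|g_k\|\ge M_0\|F_k\|\ge M_0^2\|d_k\|/2$. Hence (8) gives $p_k\ge c'\|F_k\|\|d_k\|$ for a constant $c'>0$. By the continuity of $J$, the vector $e_k:=F(x_k+d_k)-F_k-J_kd_k$ is $o(\|d_k\|)$. Using $\|F_k+J_kd_k\|\le\|F_k\|$ and (15), we obtain

$$|f(x_k+d_k)-m_k(x_k+d_k)|\le\|F_k\|\|e_k\|+\tfrac12\|e_k\|^2=o(p_k).$$

Thus $r_k\to1$. For large $k$, therefore, $\alpha_k=1$ and $\Delta_k\ge\eta_2\|F_k\|$.

Under the additional assumptions, the Newton step $-J_k^{-1}F_k$ is feasible for large $k$. It is then the unique solution of (3), and (H4) yields

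$$M_0\|x_{k+1}-x_*\|\le\|J_k(x_k-x_*)-F_k\|\le c_0\|x_k-x_*\|^2 .\qquad\square$$

## 4 Two examples

These examples play no part in the proofs above. The first shows that (H3′) alone does not give (14), even when every subproblem is solved exactly. Some further condition, such as nonsingularity or the bound on $d_k$ in Theorem 1, is therefore needed.

*Example 1* Take any admissible parameters with $N\ge1$, and let $n(k)=\min\{k,N\}$. Write $x=(u,z)\in\mathbf R^2\times\mathbf R$, put $A:=4/\eta_1$, and define the continuously differentiable functions

$$h(u):=\begin{cases}\|u\|-1&\text{if }\|u\|\ge\frac12,\\ \|u\|^2-\frac34&\text{if }\|u\|\le\frac12,\end{cases}\qquad F(x):=A\big(h(u),\ h(u)+z,\ 0\big).$$

Start at $x_0=(u_0,0)$ with $h(u_0)=1/4$. On $L(x_0)$ we have $h^2+(h+z)^2\le1/8$, so (H1) and (H2) hold with $\Omega:=\{\|u\|\le2,\ |z|\le1/2\}$. The gradient is

$$g=A^2\big((2h+z)\nabla h,\ h+z\big).$$

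Where $\|u\|\ge1/2$, we have $\|\nabla h\|=1$ and hence $\|g\|^2\ge A^2\|F\|^2/3$. Where $\|u\|\le1/2$, the gradient vanishes only at $(u,z)=(0,3/4)$, which is not in $\Omega$. By compactness, (H3′) holds.

Suppose that $x_k=(u,0)$ with $h(u)=s\in(0,1/4]$, so that $f_k=A^2s^2$. Let $e:=u/\|u\|$ and let $e'\in\mathbf R^2$ be a unit vector orthogonal to $e$. For $0\le t\le3/4$, the step $d:=(-se+te',0)$ satisfies $F_k+J_kd=0$ and $\|d\|<1$. If $\Delta_k\ge1$, it is thus an exact solution of (3), with $p_k=f_k$ and $g_k^Td=-2f_k$. At the new point, $z=0$ and $h=\sqrt{1+t^2}-1$, which can be any prescribed number in $(0,1/4]$.

We choose the steps so that $h$ equals $a_j>0$ at $x_{2j}$ and $b_j>0$ at $x_{2j+1}$, where

$$a_j^2:=\frac{1+2^{-j}}{32},\qquad b_j^2:=\frac{(1-\mu_1)2^{-j}}{128}.$$

This is a run of Algorithm 1, as the following three checks show by induction.

- Iteration $2j$ is successful, because $r_{2j}=1-b_j^2/a_j^2\ge\mu_1$.
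- Iteration $2j+1$ is unsuccessful, because $a_{j+1}>b_j$. Its full step passes (5), because $f_{l(2j+1)}\ge A^2a_j^2$ and $a_j^2-a_{j+1}^2=2^{-j}/64\ge2\gamma b_j^2$.
- All radii are at least $1$. Indeed, $\|F_{2j}\|=\sqrt2Aa_j>A/4$, so $\Delta_0$ and $\Delta_{2j+1}$ exceed $A/4$, and $\Delta_{2j+2}=\eta_1\Delta_{2j+1}>1$.

Along this run, $\|F_{2j}\|>A/4$ for every $j$, so (14) fails.

The second example shows that (H1)–(H4) do not imply quadratic convergence.

*Example 2* Take any admissible parameters. Let $n=1$, $x_0=1$ and $F(x):=ax$ with $a:=2^{-N-1}/\eta_2$. Then (H1)–(H4) hold with $\Omega=[-1,1]$ and $x_*=0$. Solve each subproblem exactly. The model coincides with $f$, so $r_k=1$ for all $k$.

Suppose that $x_{j+1}\ge x_j/2>0$ for all $j<k$. Then (7) gives

$$ax_k\le\Delta_k\le\eta_2a\,2^Nx_k=x_k/2 ,$$

so $d_k=-\Delta_k$. By induction,

$$\tfrac12x_k\le x_{k+1}\le(1-a)x_k\qquad\text{for all }k .$$

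The iterates converge to $x_*$, but only linearly.

Here the trust-region constraint is active at every iteration, and estimate (30) in the proof of Amini et al. (2016) fails. Rieussec and Bastin (2026) study this kind of behaviour for radii tied to a criticality measure in unconstrained optimization.

## 5 Concluding remarks

Under (H1)–(H3), global convergence of the algorithm of Amini et al. (2016) follows from one decrease estimate, applied just before the iterates at which $f$ is at least the limit of $f_{l(k)}$. That estimate uses only the Cauchy decrease, the radius rule and the uniform continuity of the gradient, and its constants do not depend on the memory length $N$. Nonsingularity enters only at the end, to pass from small gradients to small residuals and short steps. With (H3′) in its place, every positive tolerance is still reached, although the residuals may fail to converge. Quadratic convergence requires more than (H1)–(H4). Exact subproblem solutions together with $\eta_2>\|J(x_*)^{-1}\|$ are sufficient.
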